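# The Memory–Communication–Delay Law of Quickest Change Detection in Adaptive Censoring Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest change detection is considered for a censoring sensor that has $S$ memory states and may transmit in only a fraction $\epsilon$ of the slots before the change. The fusion center has unlimited memory and may reprogram the sensor in every slot. Let $L=\ln(1/\epsilon)$. The least number of states that brings the minimax delay within $\Delta$ of the unconstrained cumulative sum (CuSum) delay is shown to be, up to constant factors,

$$\Big(\frac L\Delta\Big)^{5/2}\ln\Big(1+\frac{\Delta^2}{L}\Big).$$

This holds for $\Delta$ from order $\ln L$ to order $L$, under both Lorden's and Pollak's criteria, and uniformly over all run lengths to false alarm of at least $1/\epsilon$. The log-likelihood ratio is assumed to have finite variance and a nonsingular law. The bound is attained by a CuSum statistic confined to a moving comb of values. The converse covers all randomized, time-varying and feedback-driven sensors. The same law holds in a network of fixed size in which the change affects an unknown subset of the sensors.

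## I. Introduction

*Background and Motivations:* In quickest change detection, the density of a sequence of observations switches from $f_0$ to $f_1$ at an unknown time, and an alarm should follow soon after. Suppose that the average run length to false alarm (ARLFA) must be at least $\zeta$. Then the CuSum algorithm is optimal in Lorden's sense [2], [4]. Its delay is $\ln\zeta/I+O(1)$, where $I$ is the Kullback–Leibler (K–L) divergence. A battery-powered sensor, however, can transmit in only a small fraction $\epsilon$ of the slots, so it must censor its data [5].

Two opposite designs have been proposed. In [6], [7], the sensor maintains a real-valued CuSum-type statistic and transmits when it is large. Ren, Johansson, Shi and Shi [1] instead use a sensor with no memory, whose censoring strategy is adapted through feedback. They show that their CuSum-AC algorithm is first-order optimal as $\zeta\to\infty$ for every fixed $\epsilon$.

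First-order analysis at fixed $\epsilon$ cannot tell these designs apart, yet they differ greatly when $\epsilon$ is small. For a Gaussian mean shift, a send region of pre-change probability $\epsilon$ has post-change probability at most $\epsilon^{1-o(1)}$. A memoryless sensor using that region stays silent for roughly $1/\epsilon$ slots after the change. A sensor with a local CuSum needs only about $\ln(1/\epsilon)/I$ slots. The question behind the choice of design is therefore how much a sensor must remember in order to stay silent without delaying the alarm.

*Related Literature and Contributions:* Change detection has been studied under constraints on transmissions [1], [6], [7], message length [8], measurement resolution [9] and experiment cost [10]. None of these works treats the size of the sensor's memory as a variable.

Finite-memory hypothesis testing goes back to Cover [11] and Hellman and Cover [12]; see the survey [13]. Tay, Tsitsiklis and Win [14] bound the error of tandem networks with one-bit messages, which are time-varying two-state machines. Time-varying machines with growing memory are studied for the coin problem in [15], and for deterministic approximate counting by Wang [16]. Wang's potential-function proof is the closest in spirit to the converse given here, although it concerns worst-case inputs.

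This paper determines the order of the memory–communication–delay trade-off. To our knowledge, no matching bounds for it have been published. The trade-off has two regimes. Above $S=L^{5/4}$, a CuSum on a fixed grid is order-optimal and the excess delay decays as $S^{-2}$. Below $L^{5/4}$, it pays to move the stored levels with time, and the excess delay decays as $S^{-2/5}$ times an explicit logarithmic factor. The main technical contribution is Lemma 1, which bounds from below the information that any time-varying finite-state machine must discard.

Several ingredients are borrowed:

- The switch between a quiet mode and a full-rate mode is from [1], and the local trigger is from [6].
- Rounding that is unbiased on the exponential scale is the idea of Morris's counter [17].
- The quadratic loss of fine quantization is classical [18].
- The potential in Appendix B has the form of an optimized certainty equivalent [19].
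- Weighting change times by survival probabilities is standard [20], as is the bank of subset CuSums in Section V [21].

*Organization:* Sections II–IV treat one sensor and give the model, the algorithm and the main results. Section V treats networks, Section VI gives examples, and Section VII concludes. The proofs are in the Appendices.

*Notation:* The symbols $c$ and $C$ denote positive constants that may change from line to line. They depend only on the densities and, in Section V, on the number of sensors. We write $x\asymp y$ if $cy\le x\le Cy$. Also, $x^+=\max(x,0)$ and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$. The K–L divergence is $\mathbf I(\cdot\|\cdot)$. Throughout, $L=\ln(1/\epsilon)$ exceeds a sufficiently large constant.

## II. Problem Setup

The observations $X_1,X_2,\dots$ are independent. Under $\mathbb P_\nu$ they have density $f_0$ before time $\nu$ and density $f_1$ from then on. Under $\mathbb P_\infty$ there is no change. Let $\ell=\ln(f_1/f_0)$, $\Lambda_k=\sum_{i\le k}\ell(X_i)$ and $I=\mathbf I(f_1\|f_0)$.

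**Assumption 1.** Both K–L divergences are positive and finite, and $\mathbb E_1[\ell(X_1)^2]<\infty$. The law of $\ell(X_1)$ is not singular with respect to Lebesgue measure.

In particular, $\mathbb E_1e^{-\ell(X_1)}=1$ and $\beta:=\int\sqrt{f_0f_1}<1$.

The sensor has a state $Y_k\in\{1,\dots,S\}$, with $Y_0$ fixed. It also has independent uniform random variables $U_k$, and we call $(X_k,U_k)$ its *input*. In slot $k$ it computes

$$(Y_k,\gamma_k)=\psi_k(Y_{k-1},X_k,U_k),\qquad\gamma_k\in\{0,1\},$$

and sends $(Y_{k-1},X_k)$ if $\gamma_k=1$.

The decision maker knows a random seed, all messages received, and the slots in which none arrived. From this information it chooses the next strategy $\psi_{k+1}$ and the stopping time $T$. Feedback is unrestricted. In particular the strategy may depend on time, so a slot counter is not charged to the memory. The case $S=1$ is the model of [1], with randomization allowed.

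Let $\mathcal F_k$ be generated by the seed and the inputs up to time $k$. The delays of Lorden [2] and Pollak [3] are

$$d_{\rm L}=\sup_\nu\operatorname{ess\,sup}\mathbb E_\nu[(T-\nu+1)^+\mid\mathcal F_{\nu-1}],\qquad d_{\rm P}=\sup_\nu\mathbb E_\nu[T-\nu+1\mid T\ge\nu].$$

They satisfy $d_{\rm P}\le d_{\rm L}$. A finite delay implies $\mathbb E_\infty T<\infty$. Indeed, given $T\ge\nu$, an alarm within $2d_{\rm P}$ slots has $\mathbb P_\nu$-probability at least $1/2$, so its $\mathbb P_\infty$-probability is bounded below uniformly in $\nu$.

**Problem 1.** Given $\zeta\ge1/\epsilon$ and $\Delta>0$, find the least number of states $S^*$ for which some procedure satisfies

$$\mathbb E_\infty T\ge\zeta,\qquad\mathbb E_\infty\sum_{k=1}^T\gamma_k\le\epsilon\,\mathbb E_\infty T,\tag{1}$$

and $d_{\rm L}\le\ln\zeta/I+\Delta$.

The second constraint in (1) bounds the long-run transmission rate when the procedure is restarted after each false alarm. The rate in [1] is instead a limit as $n\to\infty$, conditional on $T\ge n$. That limit ignores any fixed initial stretch of time, so it can be small for a procedure that transmits throughout a typical run. We therefore use (1).

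## III. CuSum-MC Algorithm

The CuSum algorithm with a moving comb (CuSum-MC) has one design parameter, $\Delta\in[\ln L,L]$. Set

$$\delta=\frac{\min(1,I)\Delta}{4L},\qquad v=I-\delta,\qquad\theta=\frac v{\lceil v/\sqrt\delta\rceil},$$

and take the thresholds $b=L+2\ln L$ and $h=\ln\zeta+2\ln L$.

The sensor rounds $\ell(X_k)$ at random to one of the two adjacent multiples of $\theta$. The result $\hat\ell_k$ is chosen so that $\mathbb E[e^{\hat\ell_k}\mid X_k]=e^{\ell(X_k)}$. Since $\theta^2\le\delta$, Jensen's inequality and Hoeffding's lemma give

$$\mathbb E_\infty e^{\hat\ell_k}=1,\qquad I-\delta/8\le\mathbb E_1\hat\ell_k\le I.\tag{2}$$

Let $\lambda=c_0\delta$, where the small constant $c_0$ is fixed in Appendix A. Let $P$ and $W$ be the smallest multiples of $\theta$ such that

$$P\ge\Delta,\qquad W\ge\lambda^{-1}\ln(2+2\lambda P).$$

The comb at age $j$ is

$$\mathcal H_j=\{x\in\theta\mathbb Z:(x-jv)\bmod P\le W\}.$$

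Its teeth have width $W$ and period $P$, and they move upward at speed $v$. Write $\lfloor x\rfloor_j$ for the largest point of $\mathcal H_j$ not exceeding $x$.

The algorithm starts with $s_0=0$ and alternates between two modes.

*Silent mode.* If slot $k$ is the $j$th slot of the current silent period, the sensor computes

$$s_k=\min\big\{b,\ (\lfloor s_{k-1}+\hat\ell_k\rfloor_j)^+\big\}.\tag{3}$$

It transmits only when $s_k=b$. The active mode then begins in the next slot.

*Active mode.* The sensor sends every observation, and the decision maker computes $s_k=(s_{k-1}+\ell(X_k))^+$. It declares the change if $s_k>h$. It starts a new silent period if $s_k=0$.

The design can be understood as follows. After the change, the statistic rises slightly faster than the comb. It is thus pressed against the upper edge of a tooth and travels with that tooth, so the gaps need not be stored. Catching a tooth, moving at speed $v$ instead of $I$, and rounding each cost $O(\Delta)$ slots.

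There are about $L/\Delta$ teeth below $b$. Each has width about $L/\Delta$ times a logarithm, with about $(L/\Delta)^{1/2}$ grid points per unit length. The product gives the exponent $5/2$. When $W\ge P$ the teeth merge, and (3) is a CuSum on a fixed grid.

**Remark 1.** A sensor with a slot counter needs only one feedback message per active period, namely the instruction to fall silent.

## IV. Performance Analysis

### A. Supporting Definitions

Define

$$F(\Delta)=\Big(\frac L\Delta\Big)^{5/2}\ln\Big(1+\frac{\Delta^2}L\Big).$$

For $K\ge1$,

$$K^{-5/2}F(\Delta)\le F(K\Delta)\le K^{-1/2}F(\Delta).\tag{4}$$

A *machine of length $n$* is a sequence of finite-valued states $Y_0,\dots,Y_n$ in which $Y_k$ is a fixed function of $(k,Y_{k-1},X_k,U_k)$. The initial state is independent of the inputs and has the same law under $\mathbb P_1$ and $\mathbb P_\infty$.

The *information loss* of the machine is $nI$ minus the K–L divergence of the $\mathbb P_1$-law of $Y_n$ from its $\mathbb P_\infty$-law. The loss is nonnegative by data processing.

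The machine has *effective size at most $\bar S$* if there are sets $A_1,\dots,A_n$ with

$$\frac1n\sum_{k=1}^n|A_k|\le\bar S,\qquad\mathbb P_1(Y_k\in A_k\text{ for }1\le k\le n)\ge\frac12.$$

### B. Achievability and Optimality

**Theorem 1.** *Let $\zeta\ge1/\epsilon$ and $\ln L\le\Delta\le L$. The CuSum-MC algorithm uses at most $CF(\Delta)$ states, satisfies (1), and has $d_{\rm L}\le\ln\zeta/I+C\Delta$.*

The converse rests on the following lemma.

**Lemma 1.** *Let $1\le D\le cn$. If a machine of length $n$ has information loss at most $D$ and effective size at most $\bar S$, then*

$$\bar S\ge c\Big(\frac nD\Big)^{3/2}\ln\Big(1+\frac D{\sqrt n}\Big).$$

A good detector must act as such a machine for many possible change times at once. Appendix C shows that change times separated by $C(\Delta+\sqrt L)$ slots need disjoint sets of states. This yields the main result.

**Theorem 2.** *Let $\zeta\ge1/\epsilon$ and $\ln L\le\Delta\le cL$. Every $S$-state procedure that satisfies (1) and has $d_{\rm P}\le\ln\zeta/I+\Delta$ must have $S\ge cF(\Delta)$. Consequently, for $C\ln L\le\Delta\le cL$,*

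$$\boxed{\,S^*\asymp\Big(\frac L\Delta\Big)^{5/2}\ln\Big(1+\frac{\Delta^2}L\Big).\,}\tag{5}$$

*The same holds with Pollak's delay in Problem 1.*

**Remark 2.** By (4), the law can be inverted. The optimal excess delay $\Delta^*$ with $S$ states satisfies

$$\Delta^*\asymp\begin{cases}L\left(\dfrac{\ln(1+L^{5/4}/S)}S\right)^{2/5},&C\ln L\le S\le L^{5/4},\\[3mm]\dfrac{L^3}{S^2},&L^{5/4}\le S\le\dfrac{cL^{3/2}}{\sqrt{\ln L}}.\end{cases}\tag{6}$$

**Remark 3.** The law does not involve $\zeta$, so the order of the required memory is set by the communication rate and the delay tolerance alone. Moreover, the converse allows arbitrary feedback in every slot. Such feedback saves at most a constant factor in states over the scheme of Remark 1.

## V. Extension to Sensor Networks

### A. Problem Formulation

There are $M$ independent sensors, with $M$ fixed. Each has $S$ states, and its densities satisfy Assumption 1 with log-likelihood ratio $\ell^m$ and divergence $I_m$. The change affects an unknown nonempty set $\mathcal K$ of sensors. This is the multi-channel setting left open in [1].

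Put $\ell^{\mathcal K}=\sum_{m\in\mathcal K}\ell^m$ and $I_{\mathcal K}=\sum_{m\in\mathcal K}I_m$. Let $d^{\mathcal K}_{\rm L}$ and $d^{\mathcal K}_{\rm P}$ be the corresponding delays. In (1), $\gamma_k$ now denotes the fraction of sensors that transmit in slot $k$.

### B. CuSum-MC Algorithm for Multiple Sensors

In silent mode, sensor $m$ runs (3) with its own comb, producing a statistic $s^m$. When any sensor reaches $b$, all become active, and their first messages reveal their states.

For every nonempty $\mathcal K$, the fusion center then runs a CuSum $s^{\mathcal K}$ with increments $\ell^{\mathcal K}$, started from $\sum_{m\in\mathcal K}s^m$. It stops when one of these exceeds $h=\ln\zeta+2M\ln L$. It starts a new silent period when all of them are zero.

**Theorem 3.** *Let $\zeta\ge\epsilon^{-M}$ and $\ln L\le\Delta\le cL$. This algorithm uses at most $CF(\Delta)$ states per sensor, satisfies (1), and has*

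$$d_{\rm L}^{\mathcal K}\le\frac{\ln\zeta}{I_{\mathcal K}}+C\Delta\qquad\text{for every }\mathcal K.$$

*Conversely, any procedure that satisfies (1) and has $d_{\rm P}^{\mathcal K}\le\ln\zeta/I_{\mathcal K}+\Delta$ for even one $\mathcal K$ must have $S\ge cF(\Delta)$.*

## VI. Examples

*Example 1.* For the Gaussian mean shift studied in [1], $\ell(X_1)$ is Gaussian and Assumption 1 holds. Equation (6) gives the following orders.

| States $S$ | Optimal excess delay |
|---|---|
| $(\ln L)^2$ | $L/(\ln L)^{2/5}$ |
| $L^{1/2}$ | $L^{4/5}(\ln L)^{2/5}$ |
| $L$ | $L^{3/5}(\ln L)^{2/5}$ |
| $L^{5/4}$ | $L^{1/2}$ |
| $L^{7/5}$ | $L^{1/5}$ |

In the first two rows, the sensor has too few states to store even the integer part of a CuSum on $[0,L]$. Its excess delay is nevertheless $o(L)$.

*Example 2.* Consider a stand-alone detector with $S$ states and a clock. It is a sensor that transmits only its alarm, so it meets the rate constraint with $\epsilon=1/\zeta$, and Theorem 2 applies.

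In the other direction, run (3) alone and raise the alarm at $b$. By Appendix A, the ARLFA is at least $e^b/2$ and the delay is at most $b/I+C\Delta$. Hence (5), with $L=\ln\zeta$, is also the memory–delay law of the classical problem for clocked detectors.

## VII. Conclusion and Future Work

We have determined, up to constant factors, the memory that a censoring sensor needs to approach the CuSum delay at a given communication rate. The CuSum-MC algorithm attains this bound, also when the affected sensors are unknown.

The constants in (5) have not been identified. The results also do not cover excess delays below order $\ln L$, singular log-likelihood ratios, or networks whose size grows with $L$.

## Appendix A: Proof of Theorem 1

Let $\eta=\hat\ell_1-v$. By (2), $7\delta/8\le\mathbb E_1\eta\le\delta$. For $0\le\lambda\le1/2$,

$$\mathbb E_1e^{-\lambda\eta}\le1-\lambda\mathbb E_1\eta+\tfrac{\lambda^2}2\mathbb E_1[\eta^2\max(1,e^{-\eta/2})].$$

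The last expectation is at most $C$, because $|\eta-\ell|\le I+1$, $\mathbb E_1\ell^2<\infty$ and $\mathbb E_1e^{-\ell}=1$. We can therefore fix $c_0$ so that $\lambda=c_0\delta$ satisfies $\mathbb E_1e^{-\lambda\eta}\le1$.

We use Lorden's inequality [22]: for a random walk with increments $\xi$ of positive mean, the expected overshoot of any level $x\ge0$ is at most $\mathbb E(\xi^+)^2/\mathbb E\xi$.

**Lemma 2.** *Run (3) on post-change observations, from any age and any admissible value $s_0<b$. Let $\sigma$ be a stopping time no later than the time at which $b$ is reached. Then*

$$\mathbb E\sigma\le CL,\qquad\mathbb E[s_\sigma-s_0]\ge I\,\mathbb E\sigma-C\Delta.$$

*Proof.* By truncation we may assume that $\sigma$ is bounded. It suffices to show that

$$\mathbb E[s_\sigma-s_0]\ge(I-3\delta)\mathbb E\sigma-C\Delta.\tag{7}$$

Indeed, $s_\sigma\le b$ then gives $\mathbb E\sigma\le CL$, and hence $\delta\,\mathbb E\sigma\le C\Delta$.

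Let $s'$ start from $s_0$ rounded down to the comb, and follow (3) without the cap and the positive part. By monotonicity, $s'_k\le s_k<b$ for $k<\sigma$, and $s_\sigma\ge s'_\sigma-(s'_\sigma-b)^+$.

*Case $W\ge P$.* Here $s'$ is a random walk. Wald's identity, (2) and Lorden's inequality give (7).

*Case $W<P$.* Let $g(x)=-x-\lambda^{-1}e^{\lambda(W-x)}$. This function is concave with its maximum at $W$, and

$$\mathbb E g(x+\eta)\ge g(x)-\delta.$$

Since $e^x-1-x\ge e^x/2-1$, the choice of $W$ gives $G:=g(W)-g(0)\ge P$. Define

$$f(iP+x)=iG+g(\min(x,W)),\qquad i\in\mathbb Z,\ 0\le x<P.$$

Then $f$ is continuous and nondecreasing, and it is constant on the gaps of the comb.

Moreover, $f\ge g$ everywhere. The two agree on $[0,W]$. To the right of $W$ we have $f\ge\max g$. To the left of $0$ we have $f'\le g'(0)\le g'$.

Let $y_k$ be $s'_k$ minus $v$ times the age, so that $y_k$ lies in the fixed comb $\mathcal H_0$. Rounding down from a gap does not change $f$. Thus, if $y_k=iP+x$ with $0\le x\le W$,

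$$\mathbb E[f(y_{k+1})\mid\mathcal F_k]\ge iG+\mathbb Eg(x+\eta)\ge f(y_k)-\delta.$$

The function $(P/G)(f(y)-f(0))$ differs from $y$ by at most $P$. Optional stopping and $s'_0\ge s_0-P$ therefore give

$$\mathbb Es'_\sigma\ge s_0-3P+(I-2\delta)\mathbb E\sigma.$$

For any $x>0$, $(s'_\sigma-b)^+\le x+\sum_{k\le\sigma}\hat\ell_k^2/x$. With $x=\mathbb E\hat\ell_1^2/\delta$, the mean of this bound is at most $C/\delta+\delta\,\mathbb E\sigma$. Finally, $1/\delta\le CW\le CP\le C\Delta$, which proves (7). ∎

*Number of states.* At each age, the statistic (3) takes at most

$$2+\min\{b/\theta,\ (b/P+2)(W/\theta+1)\}$$

values, and $\theta\asymp\sqrt{\Delta/L}$. The first term in the minimum is at most $CF(\Delta)$ when $\Delta\le\sqrt L$. The second is at most $CF(\Delta)$ when $\Delta\ge\sqrt L$.

*Delay.* Condition on $\mathcal F_{\nu-1}$, with $T\ge\nu$. Let $p_0=\mathbb P_1(\Lambda_k>0\text{ for all }k\ge1)$, which is positive. Each active period after the change, including one in progress, is the last with conditional probability at least $p_0$. The expected number of periods is therefore at most $C$, and the delay has finite mean.

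Apply Lemma 2 to the silent periods and Wald's identity to the active ones. This gives

$$\mathbb E[s_T-s_{\nu-1}]\ge I\,\mathbb E[T-\nu+1]-C\Delta.$$

Lorden's inequality, applied to each active period, gives $\mathbb Es_T\le h+C$. Since $s_{\nu-1}\ge0$ and $\Delta\ge\ln L$, the delay bound follows.

*Constraints.* Under $\mathbb P_\infty$, the cycles formed by a silent period and the following active period are i.i.d. The statistic (3) is dominated by the CuSum of the $\hat\ell_k$. By (2), time reversal and Ville's inequality, the recursion (3) started at $0$ satisfies

$$\mathbb P_\infty(s_k\ge x)\le e^{-x}.\tag{8}$$

A silent period thus ends within $k$ slots with probability at most $ke^{-b}$, so its mean length is at least $e^b/2$.

By Chernoff's bound, an active period has mean length at most $\sum_{k\ge0}\min(1,e^{b/2}\beta^k)\le Cb$. By Ville's inequality, it ends in an alarm with probability at most $e^{b-h}$. Wald's identity over cycles now gives $\mathbb E_\infty T\ge e^h/2\ge\zeta$ and a transmission rate of at most $Cbe^{-b}\le\epsilon$. ∎

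## Appendix B: Proof of Lemma 1

We follow the law of the machine's log-likelihood ratio, wrapped around a circle. If this law is spread out, then rounding it to few values is costly. If it is concentrated, then the next observation spreads it. A bounded potential accounts for both effects.

Notation is local to this appendix, and $\mathbb E=\mathbb E_1$. Set

$$\delta=D/n,\qquad R=D+\sqrt n,\qquad\kappa=\ln(1+D/\sqrt n).$$

Then $R\min(1,\kappa)\le2D$. By hypothesis, $\delta$ is smaller than a constant of our choice.

*Step 1: Loss in each step.* Let $\tau$ be the first $k\ge1$ with $Y_k\notin A_k$, and let $\tau=n+1$ if there is none. On $\{\tau>k\}$ put $Z_k=z_k(Y_k)$, where

$$z_k(y)=\ln\frac{\mathbb P_1(\tau>k,Y_k=y)}{\mathbb P_\infty(\tau>k,Y_k=y)}.$$

Thus $Z_0=0$. On $\{\tau\ge k\}$ put $Z'_k=Z_{k-1}+\ell(X_k)$, and on $\{\tau=k\}$ put $Z_k=Z'_k-1$. A change of measure gives

$$\mathbb E[e^{-Z'_k}\mid\tau>k,Y_k]=e^{-Z_k}.\tag{9}$$

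Consider the record consisting of $\tau$, $Y_{\tau-1}$ and the inputs at times $\tau,\dots,n$. It determines $Y_n$, and its log-likelihood ratio is $\Lambda_n-\sum_{k<\tau}(Z'_k-Z_k)$. By data processing, the numbers $e_k=\mathbb E[Z'_k-Z_k;\tau\ge k]$ satisfy

$$\sum_{k=1}^ne_k\le D+1.\tag{10}$$

*Step 2: The potential.* Write $\oint$ for integration over one period of length $R$. Define

$$\omega(z)=\int_0^\infty e^{-x}\Big(\frac R2-\big((z+x)\bmod R\big)\Big)dx.$$

This function is periodic and Lipschitz, with $\oint\omega=0$ and $|\omega|\le R/2$. With $\chi(x)=\min(1,e^x)$, we have almost everywhere

$$\omega'(z)=-1+R\sum_{i\in\mathbb Z}\chi'(z-iR).\tag{11}$$

The *profile* of a subprobability measure $\mu$ is $u(z)=\int\omega(z-x)\mu(dx)$. Let $\bar\mu$ be the sum of the translates of $\mu$ by multiples of $R$. Then

$$u'=\rho-\mu(\mathbb R),\qquad\rho(z)=R\int_{x>z}e^{z-x}\bar\mu(dx).\tag{12}$$

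Define

$$\Phi(u)=\max_{\alpha<\min u}\Big\{\alpha+\frac1\kappa\oint\ln(u-\alpha)\Big\}.$$

Since $u$ is Lipschitz, $\oint(u-\alpha)^{-1}$ diverges as $\alpha\uparrow\min u$. The maximum is therefore attained, and at the maximizer the function $V=u-\alpha$ satisfies $\oint1/V=\kappa$.

Because $V'\ge-1$, integrating leftward from a minimum of $V$ gives $\kappa\ge\ln(1+R/\min V)$. Hence

$$\oint\frac1V=\kappa,\qquad V\ge\frac R{e^\kappa-1}\ge\frac1\delta.\tag{13}$$

The function $w=1/(\kappa V)$ is a probability density on one period, bounded by $(e^\kappa-1)/(\kappa R)$. It follows that $\oint|w-1/R|\le2\min(1,\kappa)$.

For any other profile $u^*$, concavity of the logarithm gives $\Phi(u^*)\le\Phi(u)+\oint w(u^*-u)$. Profiles have mean zero, so by symmetry

$$|\Phi(u^*)-\Phi(u)|\le2\min(1,\kappa)\|u^*-u\|_\infty.\tag{14}$$

*Step 3: Telescoping.* Define the profiles

$$u_k(z)=\mathbb E[\omega(z-Z_k);\tau>k],\qquad u_k^\circ(z)=\mathbb E[\omega(z-Z_k);\tau\ge k].$$

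Fix $k$. Let $\mu,\rho,\alpha,V$ be the objects associated with $u_{k-1}$, and note that $m:=\mu(\mathbb R)\ge1/2$. Put $\tilde V(z)=\mathbb EV(z-\ell)$, where $\ell=\ell(X_k)$. By (11),

$$u_k^\circ-\alpha+e_k=\tilde V+q,$$

where

$$q(z)=R\sum_{i\in\mathbb Z}\mathbb E[\chi(z-iR-Z_k)-\chi(z-iR-Z'_k);\tau\ge k].$$

We claim that, for every $z$,

$$\mathbb E[\chi(z-Z_k)-\chi(z-Z'_k);\tau\ge k]\ \ge\ \mathbb E\big[|1-e^{z-Z'_k}|;\ \tau\ge k,\ z\text{ strictly between }Z_k\text{ and }Z'_k\big].\tag{15}$$

On $\{\tau=k\}$ this holds pointwise. On $\{\tau>k,Z_k\le z\}$ the integrand on the left is $(1-e^{z-Z'_k})^+$. On $\{\tau>k,Z_k>z\}$, (9) allows us to replace $e^{z-Z_k}$ by $e^{z-Z'_k}$, and the integrand becomes $(e^{z-Z'_k}-1)^+$. This proves (15). In particular, $q\ge0$.

Let $J(z)=\ln\tilde V(z)-\mathbb E\ln V(z-\ell)\ge0$. Use $\alpha-e_k$ as a candidate in the definition of $\Phi(u_k^\circ)$. By periodicity,

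$$\Phi(u_k^\circ)-\Phi(u_{k-1})+e_k\ \ge\ G_k:=\frac1\kappa\oint J+\frac1\kappa\oint\ln\Big(1+\frac q{\tilde V}\Big).$$

We have $\|u_k-u_k^\circ\|_\infty\le\frac R2\mathbb P_1(\tau=k)$ and $\|u_n-u_0\|_\infty\le R$. Summing over $k$ and using (10) and (14) gives

$$\sum_{k=1}^nG_k\le D+1+3R\min(1,\kappa)\le8D.$$

By Markov's inequality, we can now fix a step $k$ with

$$G_k\le24\delta,\qquad|A_k|\le3\bar S.\tag{16}$$

*Step 4: The law is spread out at this step.* By Assumption 1, there is a bounded Borel set $\mathcal B\subset[-l,l]$ of positive probability on which the law of $\ell$ has a bounded density $p$. Set $p=0$ off $\mathcal B$.

By (12), $e^{-z}\rho(z)$ is nonincreasing. Hence

$$V(z)\ge V(z-1)-1+(1-e^{-1})\rho(z).$$

Since $V\ge1$, this gives $\rho\le2V$, so $\ln V$ is $2$-Lipschitz.

The same monotonicity gives $V(z+x)\le V(z)+\rho(z)(e^x-1)-mx$ for all real $x$. Taking $x=-\ell$ and using $\mathbb Ee^{-\ell}=1$ yields $\tilde V\le V+I$. Together with the Lipschitz bound, this shows that $\tilde V\asymp V$. We also record that, for $x>0$,

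$$R\,\bar\mu([z-x,z+x])\le e^{2x+1}\rho(z-x-1).\tag{17}$$

Choose $l_1<l_2$ so that $\ell$ falls in each of $[-l,l_1]$ and $[l_2,l]$ with positive probability. For $x$ in the first interval and $x'$ in the second,

$$\ln V(z-x)-\ln V(z-x')=\int_{z-x'}^{z-x}\frac{\rho-m}V\ \ge\ \frac{c\rho(z-l_1)-C}{V(z-l_1)}=:H(z).$$

Suppose that $H(z)>0$. Then $\xi=\ln V(z-\ell)-\mathbb E\ln V(z-\ell)$ has modulus at least $H(z)/2$ throughout one of the two intervals. Now $e^{J(z)}=1+\mathbb E[e^\xi-1-\xi]$, and $H\le C$. It follows that $J\ge c(H^+)^2$, and therefore

$$\frac{\rho(z)}{V(z)}\le C\sqrt{J(z+l_1)}+\frac C{V(z)}.\tag{18}$$

By (13) and (16), we conclude that $\oint(\rho/V)^2\le C\kappa\delta$.

As measures, $d\rho=\rho\,dz-R\,d\bar\mu$. Also, $\oint\rho/V=\oint(V'+m)/V=m\kappa$. Integrating $d(\rho/V)$ over one period thus gives

$$R\int\frac{\mu(dx)}{V(x)}=\oint\frac\rho V-\oint\frac{\rho V'}{V^2}\ge\frac\kappa2-C\kappa\delta\ge\frac\kappa4.\tag{19}$$

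Define the periodic function

$$g(z)=\frac R{V(z)}\int p(z-x)\bar\mu(dx).$$

By (19) and the Lipschitz bound, $\oint g\ge c\kappa$. By (17), $g(z)\le C(\rho/V)(z-l-1)$.

Let $N$ be a subset of one period, with Lebesgue measure $|N|$. Then (18), (13), (16) and the Cauchy–Schwarz inequality give

$$\int_Ng\le C\sqrt{|N|\kappa\delta}+C|N|\delta.\tag{20}$$

*Step 5: The law is close to few points.* Let $E=\{\tau\ge k,\ \ell(X_k)\in\mathcal B\}$ and $r=\min(1,|Z_k-Z'_k|)$. Let $\mathcal J$ be the open interval of length $r$ that starts at $Z'_k$ and points toward $Z_k$. Since $|1-e^x|\ge|x|/2$ for $|x|\le1$, (15) gives

$$q(z)\ge q_*(z):=\frac R2\sum_{i\in\mathbb Z}\mathbb E\big[|z-iR-Z'_k|;\ E,\ z-iR\in\mathcal J\big].$$

By (17) and $\rho\le2V$,

$$q_*(z)\le R\,\bar\mu([z-l-1,z+l+1])\le CV(z).$$

Hence $\ln(1+q/\tilde V)\ge cq_*/V$. Integrating and using (16), we obtain

$$24\kappa\delta\ge c\oint\frac{q_*}V\ge cR\,\mathbb E\Big[\frac{r^2}{V(Z'_k)};E\Big].$$

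For $0<\theta\le1$, let $N$ be the set of points within $\theta$, modulo $R$, of one of the values $z_k(y)$ with $y\in A_k$. Then $|N|\le6\theta\bar S$.

If $Z'_k$ lies outside $N$ modulo $R$, then $r\ge\theta$. This includes the case $\tau=k$, where $r=1$. Therefore $\int_{N^c}g\le C\kappa\delta/\theta^2$. Combining this with (20) and $\oint g\ge c\kappa$ gives

$$c\le\frac\delta{\theta^2}+\sqrt{\frac{\theta\bar S\delta}\kappa}+\frac{\theta\bar S\delta}\kappa.$$

Take $\theta=K\sqrt\delta$, with the constant $K$ so large that the first term is at most $c/2$. For small $\delta$ we have $\theta\le1$. It follows that $\bar S\ge c\kappa\delta^{-3/2}$, as claimed. ∎

## Appendix C: Proof of Theorem 2

The law (5) follows from the lower bound, Theorem 1 and (4). To prove the lower bound, we may assume that $S\le L^2$, because $F(\Delta)\le L^{3/2}$.

*Step 1: A random silent window.* Let $n=\lfloor L/(2I)\rfloor$. For integers $0\le t\le n/2$, and for $t=\infty$, define a joint law of a time $\tau\ge1$ and the sample path by

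$$\mathbb Q_t(\tau=k,\ A)=\frac{\mathbb P_{k+t}(A,\ T\ge k)}{\mathbb E_\infty T}.$$

The *window* consists of the slots $\tau,\dots,\tau+n-1$. Under $\mathbb Q_t$, the change occurs after its first $t$ slots. The past $\mathcal P=(\tau,\mathcal F_{\tau-1})$ has the same law for every $t$.

Let $E$ be the event that the window contains a transmission or the alarm. Each slot belongs to at most $n$ windows, so (1) gives

$$\mathbb Q_\infty(E)\le n(\epsilon+1/\zeta)\le2n\epsilon.$$

Fix a finite $t$, and let $\mathbb E$ denote expectation under $\mathbb Q_t$. Let $\Lambda$ be the sum of $\ell(X_k)$ over the last $n-t$ slots of the window. A change of measure and Chebyshev's inequality give

$$\mathbb Q_t(E)\le\mathbb Q_t(\Lambda>3L/4)+2n\epsilon e^{3L/4}\le C/L.\tag{21}$$

By the Cauchy–Schwarz inequality, $\mathbb E[\Lambda;E]\le C$.

Given $\mathcal P$, the strategies and stopping decisions are fixed until the first transmission. Within the window, the sensor is therefore a machine $Y_0,\dots,Y_n$ with $S+1$ states. The extra state is absorbing and marks $E$.

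Let $\pi_t$ be the conditional law of $Y_n$ given $\mathcal P$ under $\mathbb Q_t$, and put

$$B(y)=\ln\frac1{\pi_\infty(y)}\ge0.$$

*Step 2: The state must retain the evidence.* We show that

$$\mathbb EB(Y_n)\ge(n-t)I-C\Delta.\tag{22}$$

Form a record with three parts:

- the past $\mathcal P$;
- all inputs in the window if $E$ occurs, and only $Y_n$ otherwise;
- the inputs after the window, up to time $T$.

This record determines $T$. Let $\Lambda^*$ be its log-likelihood ratio for $\mathbb Q_t$ against $\mathbb Q_\infty$, and put $N=T-\tau+1$. The second part contributes $\Lambda$ on $E$ and at most $B(Y_n)$ off $E$. By Wald's identity,

$$\mathbb E\Lambda^*\le C+\mathbb EB(Y_n)+I\,\mathbb E(N-n)^+.$$

The definition of $\mathbb Q_t$ gives $\mathbb E(N-t)^+\le d_{\rm P}$. Also, $N>n$ off $E$. With (21), this yields

$$\mathbb E\Lambda^*\le C+\mathbb EB(Y_n)+\ln\zeta+I\Delta-(n-t)I.\tag{23}$$

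For a lower bound on $\mathbb E\Lambda^*$, define

$$\phi_k=\frac{e^{-\Lambda_{k-1}}}{\sum_{i=0}^{k-1}e^{-\Lambda_i}}\cdot\frac{e^{-\Lambda_{k+n-1}}}{\sum_{i=k+n-1}^Te^{-\Lambda_i}},$$

where the second factor is $1$ if $T<k+n-1$. Both factors are at most $1$, and $\phi_\tau$ is a function of the record.

Let $w_i\propto e^{-\Lambda_i}$ be a probability vector on $\{0,\dots,T\}$, with median $i^*$. If $k-1\ge i^*$, then $\phi_k\le2w_{k-1}$. If $k+n-1\le i^*$, then $\phi_k\le2w_{k+n-1}$. At most $n-1$ values of $k$ remain. Hence $\sum_{k\le T}\phi_k\le n+3$, and

$$\mathbb E_{\mathbb Q_\infty}\phi_\tau\le(n+3)/\zeta.$$

Next we check that $\mathbb E\ln(1/\phi_\tau)\le C$. The reciprocal of the first factor is $V_{\tau-1}$, where $V_0=1$ and $V_k=1+e^{\ell(X_k)}V_{k-1}$. The numbers $a_k=\mathbb E_\infty[\sqrt{V_k};T>k]$ satisfy

$$a_k\le\mathbb P_\infty(T>k-1)+\beta a_{k-1}.$$

Summing gives $\mathbb E\sqrt{V_{\tau-1}}\le2/(1-\beta)$. For the second factor, the square root of its reciprocal has mean at most $\sum_{i\ge0}\beta^i$. Jensen's inequality now bounds both logarithms.

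Since $\mathbb E[\phi_\tau e^{-\Lambda^*}]\le\mathbb E_{\mathbb Q_\infty}\phi_\tau$, another application of Jensen's inequality gives

$$\mathbb E\Lambda^*\ge\ln\zeta-\ln(n+3)-C.$$

Together with (23) and $\Delta\ge\ln L$, this proves (22).

*Step 3: Separated change times need disjoint states.* The entropy of $\pi_t$ is at most $\ln(S+1)\le C\Delta$. By (22), the nonnegative quantity

$$D_t=(n-t)I-\mathbf I(\pi_t\|\pi_\infty)$$

therefore has mean at most $C\Delta$. Given $\mathcal P$, it is the information loss of the machine $Y_t,\dots,Y_n$, started from the no-change law of $Y_t$.

A change of measure gives $\mathbb Ee^{B(Y_n)-\Lambda}\le S+1$, so $\mathbb E(B(Y_n)-\Lambda)^+\le\ln(S+2)$. With (22), this implies $\mathbb E|B(Y_n)-\Lambda|\le C\Delta$. Hence, uniformly in $t$,

$$\mathbb E|B(Y_n)-(n-t)I|\le\Gamma:=C(\Delta+\sqrt L).$$

Let $t_1,\dots,t_J$ be the multiples of $\lceil32\Gamma/I\rceil$ in $[0,n/2]$. Then $J\ge cL/(\Delta+\sqrt L)$. Given $\mathcal P$, the sets

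$$\mathcal T_j=\{y:|B(y)-(n-t_j)I|<16\Gamma\}$$

are disjoint. By Markov's inequality, $\mathbb Q_{t_j}(Y_n\notin\mathcal T_j)\le1/16$.

Let $A_k^j$ be the set of states at step $k$ from which the machine, fed post-change observations, ends in $\mathcal T_j$ with probability greater than $1/2$. For each $k$, these sets are disjoint in $j$. Thus

$$\sum_j\sum_{k=1}^n|A_k^j|\le n(S+1).$$

Under $\mathbb Q_{t_j}$, once $Y_k\notin A_k^j$ at some step $k>t_j$, the machine misses $\mathcal T_j$ with conditional probability at least $1/2$. Such an exit therefore has probability at most $1/8$.

Choose $j$ uniformly and independently of $\mathcal P$. By Markov's inequality, each of the following fails with probability at most $1/4$:

- the conditional exit probability given $\mathcal P$ is at most $1/2$;
- $D_{t_j}\le C\Delta$;
- $\sum_k|A_k^j|\le4n(S+1)/J$.

Fix a pair $(\mathcal P,j)$ for which all three hold. We obtain a machine of length between $n/2$ and $n$, with information loss at most $C\Delta$ and effective size at most $8(S+1)/J$. Since $\Delta\le cL$, Lemma 1 applies and gives

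$$S+1\ge c\,\frac L{\Delta+\sqrt L}\Big(\frac L\Delta\Big)^{3/2}\ln\Big(1+\frac\Delta{\sqrt L}\Big).$$

Finally, $\frac y{1+y}\ln(1+y)\asymp\ln(1+y^2)$ for $y>0$. Taking $y=\Delta/\sqrt L$ yields $S\ge cF(\Delta)$. ∎

## Appendix D: Proof of Theorem 3

*Delay.* Fix $\mathcal K$. Follow the statistic that equals $\sum_{m\in\mathcal K}s^m$ in silent mode and $s^{\mathcal K}$ in active mode. By Lemma 2, its expected increase over a silent period is at least $I_{\mathcal K}$ times the expected length, minus $C\Delta$.

Split the active periods into runs at the zeros of $s^{\mathcal K}$. Each run starts in $[0,h]$, since $Mb\le h$. Each is the last with conditional probability bounded below, and every silent period is followed by a run. The delay argument of Appendix A now applies, with runs in place of active periods. The count of states is unchanged.

*Rate.* By (8), the length $\sigma$ of a silent period satisfies $\mathbb E_\infty\sigma\ge e^b/(2M)$. In active mode, $s^{\mathcal K}\le\sum_{m\in\mathcal K}s^{\{m\}}$, so the period ends once all singleton CuSums vanish.

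Under $\mathbb P_\infty$, the quantity $V=\sum_m\exp(s^{\{m\}}/2)$ has next-step mean at most $M+\beta V$, where $\beta<1$ is now the largest of the $M$ coefficients. Thus $\ln V$ has drift at most $-c$ outside a fixed sublevel set, and drift at most $C$ inside it.

From that set, all the CuSums reach zero together within $C$ slots with probability at least $c$. The expected number of visits to the set is therefore at most $C$. Optional stopping bounds the mean active length by $Cb$, and the rate is at most $Cbe^{-b}\le\epsilon$.

*False alarms.* Let $\sigma_m$ be the time at which the recursion (3) of sensor $m$ reaches $b$. The value $s_k^m$ is increasing in that sensor's rounded increments, while the event $\{\sigma_m\ge k\}$ is decreasing in them. Harris's inequality and (8) give

$$\mathbb E_\infty[e^{s_k^m};\sigma_m\ge k]\le(1+b)\mathbb P_\infty(\sigma_m\ge k).$$

Multiplying over the independent sensors and summing over $k$ gives

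$$\mathbb E_\infty\exp\Big(\sum_ms_\sigma^m\Big)\le(1+b)^M\mathbb E_\infty\sigma.$$

In active mode, $\exp(s_k^{\mathcal K})-k$ is a supermartingale for every $\mathcal K$. The probability of an alarm in one cycle is therefore at most $e^{-h}(2+2b)^M$ times the mean cycle length. Hence $\mathbb E_\infty T\ge e^h(2+2b)^{-M}\ge\zeta$.

*Converse.* Fix $m\in\mathcal K$. Repeat Steps 1 and 2 of Appendix C with $\ell^{\mathcal K}$ and $I_{\mathcal K}$. Let $E$ be the event of an alarm or a transmission by any sensor in the window. Then $\mathbb Q_\infty(E)\le(M+1)n\epsilon$, and (21) still holds.

Let $Y$ be the machine of sensor $m$ under the strategies issued when all sensors stay silent. Add all inputs of the other sensors in the window to the record. Given $\mathcal P$, these inputs are independent of $Y$, and together with $Y_n$ they determine $E$. They contribute exactly $(n-t)(I_{\mathcal K}-I_m)$ to $\mathbb E\Lambda^*$.

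Thus (22) holds with $I_m$ in place of $I$. Step 3 concerns only the machine of sensor $m$, and applies with $\ell^m$ and $I_m$. ∎
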